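# Minimax Regret with Sublinearly Many Labels on Every Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of an arbitrary, fixed binary sequence when outcomes are revealed only on request and the experts issue probabilities. For finitely many experts, minimax regret is known to require a number of labels linear in the horizon $n$. We determine exactly which classes are subject to this barrier. For every class with at least two experts, the full-information minimax regret $V_n$ can be attained within a factor $1+o(1)$, using $o(n)$ expected labels on every sequence, if and only if $V_n/\sqrt n\to\infty$. For classes with entropy exponent $\rho>2$, the number of labels needed is of order $n^{\max\{2,\rho-1\}/\rho}$, up to logarithms when $\rho=3$. For Hölder classes, a polynomial-time selective sampler attains this rate up to logarithms, with a hard budget and with high probability. Under a hard budget, any sampler that ignores the current feature needs a nearly linear number of labels. We also find the optimal exponent for Hölder regression with the square loss.

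## 1 Introduction

A forecaster that must pay for feedback would like to predict as well as one that sees every outcome, while requesting few of them. This is the problem of label-efficient prediction (Helmbold and Panizza, 1997). Its worst case is well understood for $N$ experts. With $m$ labels in $n$ rounds, the optimal regret is of order $n\sqrt{\ln N/m}$, and independent coin flips are an optimal way to choose the labels (Cesa-Bianchi et al., 2005). Full-information performance therefore costs linearly many labels, and later work has looked for savings on favorable data. In particular, Castro, Hellström and van Erven (2023) keep the classical regret bound of exponential weights, constant included, while collecting about $\sqrt n$ labels when one expert is better than the rest in expectation.

The statistical literature on active learning has a similar outlook. For VC classes, the known gains come from noise conditions (Castro and Nowak, 2008; Hanneke and Yang, 2015) or from a small best-in-class error (Hanneke, 2025). For well-specified Hölder regression, active sampling does not improve the rate (Castro et al., 2005). Castro et al. (2023) remark that their method extends to advice in $[0,1]$. They also single out nonparametric classes, with excess risk $\omega(1/\sqrt n)$, as the place where online prediction might be connected to minimax active learning.

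We show that for precisely these classes, labels can be saved without any assumption on the outcomes.

- Theorem 1 holds for every class with at least two experts. The minimax regret $V_n$, with its exact leading constant, is attainable with $o(n)$ expected labels if and only if $V_n/\sqrt n\to\infty$.
- Theorems 2 and 3 quantify the saving through an integral of the cube root of the entropy. For entropy of order $\alpha^{-\rho}$ with $\rho>2$, the optimal regret with $m$ labels is of order $n^{1-1/\rho}+nm^{-1/\max\{2,\rho-1\}}$, up to logarithms when $\rho=3$. Running a full-information forecaster on a random subsample gives $nm^{-1/\rho}$.
- Theorems 4 and 5 treat hard budgets. For Hölder classes the saving persists with high probability, and selective sampling is polynomially better than coin flipping in the worst case. The saving also extends to the square loss.

For example, the minimax regret against Lipschitz functions on $[0,1]^4$ is of order $n^{3/4}$. We show that order $n^{3/4}$ labels are necessary and sufficient to attain it.

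Several other works are closely related. Full-information regret for large classes was analyzed by Cesa-Bianchi and Lugosi (1999), Rakhlin and Sridharan (2014), Rakhlin et al. (2015) and Gaillard and Gerchinovitz (2015). Cesa-Bianchi et al. (2017) and Foster and Krishnamurthy (2018) combine chaining with importance weighting under partial feedback, and Mitra and Gopalan (2020) give data-dependent label-efficient bounds. For i.i.d. regression with $m$ samples, Rakhlin et al. (2017) prove an upper bound $m^{-1/\rho}$ and a lower bound $m^{-1/(\rho-1)}$. Lemma 4(c) is an online analogue of the latter. Our upper bounds evaluate one random level of a telescoping sum, an idea from unbiased multilevel Monte Carlo (Rhee and Glynn, 2015). Other borrowed tools are credited where they are used.

## 2 Setting

The experts form a class $\mathcal F$ of functions from a feature space $\mathcal X$ to $[0,1]$, where expert $f$ predicts the label 1 with probability $f(x_t)$. The horizon $n$ is known. The environment is oblivious: it fixes arbitrary sequences $x\in\mathcal X^n$ and $y\in\{0,1\}^n$ in advance. In round $t\in[n]$:

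- The feature $x_t$ is revealed.
- The forecaster chooses $p_t\in[0,1]$, possibly at random, and predicts $\hat y_t\sim\mathrm{Ber}(p_t)$.
- The forecaster chooses $Z_t\in\{0,1\}$, and sees $y_t$ only if $Z_t=1$.
- The forecaster is charged its mistake probability $|p_t-y_t|$, and expert $f$ is charged $|f(x_t)-y_t|$.

We call this the zero-one loss. Let $\sigma_t=2y_t-1$ and $f(x)=(f(x_t))_{t\le n}$. Since $|p-y_t|=y_t-\sigma_tp$, the regret and the label complexity are
$$R_n=\sup_{f\in\mathcal F}\langle\sigma,f(x)-p\rangle,\qquad S_n=\sum_{t=1}^nZ_t .$$
Let $V(n,m)$ be the infimum of $\sup_{x,y}\mathbb E[R_n]$ over forecasters that satisfy $\mathbb E[S_n]\le m$ on every sequence. The full-information minimax regret is $V_n=V(n,n)$. The letters $c,C$ denote positive constants that may depend on the class and may change from line to line.

We use two measures of the size of $\mathcal F$. A *rule* $g$ outputs in round $t$ a number that depends only on $x_1,\dots,x_t$. An *$\alpha$-cover* is a set of $[0,1]$-valued rules that contains, for every $f$ and $x$, some $g$ with $\|g(x)-f(x)\|_\infty\le\alpha$. The entropy $H(\alpha)$ is the logarithm of the smallest size of an $\alpha$-cover. It may depend on $n$, and is at most the metric entropy of $\mathcal F$ in the supremum norm.

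A *tree* $\mathbf x$ of depth $d$ maps signs $\xi\in\{\pm1\}^d$ to a sequence whose $i$th term $\mathbf x_i(\xi)$ depends only on $\xi_1,\dots,\xi_{i-1}$. An $\mathcal X$-valued tree is *$\alpha$-shattered* if there are a real-valued tree $\theta$ and experts $f^\xi\in\mathcal F$ such that
$$\xi_i\big(f^\xi(\mathbf x_i(\xi))-\theta_i(\xi)\big)\ge\alpha/2\qquad\text{for all }\xi\text{ and }i.$$
The sequential fat-shattering dimension $\mathrm{fat}(\alpha)$ is the largest depth of such a tree (Rakhlin et al., 2015).

### 2.1 Basic forecasters

A *family* $\mathcal A$ assigns a nonempty set $\mathcal A(x)\subseteq[0,1]^n$ to each $x\in\mathcal X^n$. The regret against it is $\sup_{a\in\mathcal A(x)}\langle\sigma,a-p\rangle$. The class $\mathcal F$ defines a family, and so does any set of $[0,1]$-valued rules. With uniform $\xi\in\{\pm1\}^n$ and a supremum over trees, let
$$\mathfrak R(\mathcal A)=\sup_{\mathbf x}\,\mathbb E\sup_{a\in\mathcal A(\mathbf x(\xi))}\langle\xi,a\rangle .$$
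The same formula applies to any bounded sets of vectors. It is positively homogeneous and subadditive, and mirroring the tree shows that $\mathfrak R(-\mathcal A)=\mathfrak R(\mathcal A)$.

**Lemma 1.** *Let $\mathcal A$ be a family and $q\in(0,1]$.*

*(a) The full-information minimax regret against $\mathcal A$ equals $\mathfrak R(\mathcal A)$, and a deterministic forecaster attains it. In particular, $V_n=\mathfrak R(\mathcal F)$.*

*(b) Expected regret $\mathfrak R(\mathcal A)/q$ is attainable with $qn$ expected labels.*

*(c) If $\mathcal A$ consists of $N$ rules, expected regret $\sqrt{n\ln N/(2q)}$ is attainable with $qn$ expected labels. In particular, $\mathfrak R(\mathcal A)\le\sqrt{n\ln N/2}$.*

Part (a) goes back to Cover (1965), and part (c) is essentially the bound of Cesa-Bianchi et al. (2005). A proof is given in Appendix A.

## 3 Regret bounds with a finite cover

We begin with a case in which the mechanism is easy to see. The hard part of competing with a large class is its fine detail, which has some small amplitude $w$. The forecaster, however, may use the whole interval $[0,1]$. It can therefore ignore the detail with probability $1-w$, and with probability $w$ learn the detail and magnify it by $1/w$. Its expected loss is the same, but the detail is rarely paid for.

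**Lemma 2.** *Let $\pi$ be a probability vector. Suppose that every $f(x)$ can be written as $\sum_j\pi_ja^j$ with $a^j\in\mathcal A_j(x)$. If expected regret $r_j$ against $\mathcal A_j$ is attainable with $m_j$ expected labels, then*
$$V\Big(n,\sum_j\pi_jm_j\Big)\le\sum_j\pi_jr_j .$$

*Proof.* Draw $J\sim\pi$ before the first round, and run only the forecaster $p^J$ for $\mathcal A_J$. The sequence does not depend on $J$, so for each $f$,
$$\mathbb E\langle\sigma,f(x)-p\rangle=\sum_j\pi_j\,\mathbb E\langle\sigma,a^j-p^j\rangle\le\sum_j\pi_jr_j.\qquad\square$$

The magnified detail must stay in $[0,1]$, even where $f$ is close to 0 or 1. To arrange this, define for $w\in[0,1]$
$$\mathrm{low}_w(g)=\operatorname{median}\{0,\;g-w/2,\;1-w\}.$$
This is the left end of a window of width $w$ around $g$, shifted to lie in $[0,1]$. We apply it to vectors coordinatewise.

**Lemma 3.** *If $0\le w'\le w\le1$ and $|g'-g|\le(w-w')/2$, then*
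$$0\le\mathrm{low}_{w'}(g')-\mathrm{low}_w(g)\le w-w'.$$
*In particular, $0\le f-\mathrm{low}_w(g)\le w$ whenever $f\in[0,1]$ and $|f-g|\le w/2$.*

*Proof.* Passing from $(w,g)$ to $(w',g')$ raises each of the three arguments of the median by an amount in $[0,w-w']$. For the last claim, take $w'=0$. $\square$

**Proposition 1.** *For $0<w\le1/2$,*
$$V(n,2wn)\le V_n+\sqrt{2nH(w/2)/w}.$$

*Proof.* Approximate $f(x)$ by $g(x)$ from a $w/2$-cover, and let $b=\mathrm{low}_w(g(x))$. Then
$$f(x)=(1-w)\,\frac b{1-w}+w\,\frac{f(x)-b}w, \tag{1}$$
and both fractions lie in $[0,1]^n$. For the first family, use Lemma 1(c) with $q=w$. For the second, collect every label. By Lemma 1 and subadditivity, $w$ times its minimax regret is at most $V_n+\sqrt{nH(w/2)/2}$. Lemma 2 gives the claim. $\square$

## 4 General regret bounds

If $\mathcal F$ is totally bounded in the supremum norm, the extra term in Proposition 1 is $O(\sqrt n)$ for each fixed $w$. It is then negligible whenever $V_n/\sqrt n\to\infty$. Our first main result removes total boundedness and proves the converse.

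**Theorem 1.** *For every class $\mathcal F$ with at least two elements, the following are equivalent.*

1. *$V_n/\sqrt n\to\infty$.*
2. *There is a sequence $m_n=o(n)$ with $V(n,m_n)=O(V_n)$.*
3. *There is a sequence $m_n=o(n)$ with $V(n,m_n)=(1+o(1))V_n$.*

The proof uses the first two of the following lower bounds, which are established in Appendix B. Part (b) is due to Ben-David et al. (2009) and Rakhlin et al. (2015).

**Lemma 4.** *Let $m\ge1$.*

*(a) If two experts differ by $\Delta$ at some point, then $V(n,m)\ge\Delta^2n/(12\sqrt m)$.*

*(b) For every $\alpha>0$, $V_n\ge\frac\alpha4\sqrt{n\min\{\mathrm{fat}(\alpha),n\}}$.*

*(c) If $\mathrm{fat}(\alpha)\ge d\ge1$, then $V(n,m)\ge\frac n2(\alpha-m/d)$.*

*Proof sketch for Theorem 1.* Lemma 4(a) shows that the first condition is necessary. For sufficiency we again use (1), and need the coarse vectors $b$ to form a family of complexity $o(V_n)$. An ordinary cover is not enough, since its entropy can grow like $\ln n$ while $V_n/\sqrt n$ may diverge arbitrarily slowly. We use random rules that are allowed to fail in a small fraction of the rounds, and repair the failures by successively sparser corrections. Lemma 4(b) bounds the cost of these corrections in terms of $V_n$ itself. The full proof is in Appendix C. $\square$

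Theorem 1 does not require an estimate of $V_n$, which matters because entropy bounds do not determine its leading constant.

## 5 Label complexity

We now ask how few labels suffice. Applying the construction at all scales gives the following bound.

**Theorem 2.** *For every class, every $1\le m\le n$ and every $\varepsilon\in(0,1]$,*
$$V(n,m)\le V_n+16\,\varepsilon n+256\,\frac n{\sqrt m}\left(\int_\varepsilon^1H(\alpha)^{1/3}\,d\alpha\right)^{3/2}.$$

*Proof sketch.* Nested windows give an expansion $f=\sum_j2^{-j}a^j$ whose digits $a^j$ take values in $[0,1]$. The $j$th digit ranges over a set with entropy of order $H_j=H(2^{-j-3})$. With probability $2^{-j}$, we compete only with this digit and collect labels at rate $q_j$. The regret is of order $\sum_j2^{-j}\sqrt{nH_j/q_j}$, and the label complexity is $n\sum_j2^{-j}q_j$. The best choice is $q_j\propto H_j^{1/3}$. Details are in Appendix D. $\square$

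Say that $\mathcal F$ has *exponent* $\rho$ if $H(\alpha)\le C\alpha^{-\rho}$ for all $\alpha$ and $n$, and $\mathrm{fat}(cd^{-1/\rho})\ge d$ for all integers $d\ge1$. For such classes, Theorem 2 is sharp.

**Theorem 3.** *Let $\mathcal F$ have exponent $\rho>2$, and let $\nu=\max\{2,\rho-1\}$. Then $V_n\asymp n^{1-1/\rho}$, and for $1\le m\le n$,*
$$c\big(n^{1-1/\rho}+nm^{-1/\nu}\big)\le V(n,m)\le V_n+Cnm^{-1/\nu}.$$
*When $\rho=3$, the last term carries an additional factor $\ln^{3/2}(2m)$.*

The proof is also in Appendix D. For $\rho\ne3$, regret $O(V_n)$ thus requires $\Omega(n^{\nu/\rho})$ labels, and any budget of larger order gives regret $(1+o(1))V_n$. The exponent $\nu/\rho$ is below one for every $\rho>2$. It is not monotone in the size of the class, and takes its minimum value $2/3$ at $\rho=3$.

## 6 Hard budgets and selective sampling

So far, regret and label complexity have been measured in expectation, as in Castro et al. (2023). The forecasters above make a single draw that governs the whole run, so neither quantity need be concentrated. For smooth experts, we can instead randomize separately in different regions of the feature space.

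Let $\mathcal F$ be a *Hölder ball*: all $f:[0,1]^D\to[0,1]$ whose Hölder norm of order $\beta>0$ is at most a fixed constant, assumed to be at least one. This class has exponent $\rho=D/\beta$ (see Appendix E). We also consider the square loss, for which $y_t\in[0,1]$ and
$$R_n=\|p-y\|_2^2-\inf_{f\in\mathcal F}\|f(x)-y\|_2^2.$$

**Theorem 4.** *Let $\mathcal F$ be a Hölder ball with $\rho>2$, and let*
$$\nu=\begin{cases}\max\{2,\ \rho-1\}&\text{for the zero-one loss,}\\ \max\{1+\rho/2,\ \rho-1\}&\text{for the square loss.}\end{cases}$$
*For all $1\le m\le n$ and $\delta\in(0,1)$, there is a forecaster that never collects more than $m$ labels and, on every sequence, satisfies with probability at least $1-\delta$*
$$R_n\le C\ln^6(2n/\delta)\,\big(n^{1-1/\rho}+nm^{-1/\nu}\big).$$
*For a fixed ball, its running time is polynomial in $n$. Conversely, every forecaster with $\mathbb E[S_n]\le m$ has expected regret at least $c(n^{1-1/\rho}+nm^{-1/\nu})$ on some sequence.*

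*Proof sketch.* At each scale, we partition the feature space into cells and select a random fraction of them. Labels are collected only in the selected cells. There, the current prediction receives a correction that is magnified to make up for the neglected cells. For the zero-one loss, the magnification is limited by the range $[0,1]$. For the square loss, it is limited by the curvature, which explains the different exponent. See Appendix E. $\square$

The next result shows that these guarantees depend on selecting by feature, on local structure, and on an oblivious environment. Its proof is in Appendix F.

**Theorem 5.** *Consider the zero-one loss, $\rho>2$ and an integer $1\le m\le n$.*

*(a) Let $\mathcal F$ be a Hölder ball. Suppose that a forecaster always has $S_n\le m$ and chooses $Z_t$ before seeing $x_t$, or that it draws the $Z_t$ independently from $\mathrm{Ber}(m/n)$. Then its worst-case expected regret is at least $cnm^{-1/\rho}/\ln(2m)$.*

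*(b) For some class with exponent $\rho$, every forecaster that always has $S_n\le m$ has worst-case expected regret at least $cnm^{-1/\rho}$.*

*(c) Suppose that the environment may choose $(x_t,y_t)$ after seeing $Z_1,\dots,Z_{t-1}$. For every class with exponent $\rho$, a forecaster with $\mathbb E[S_n]\le m$ against all such environments has worst-case expected regret at least $cnm^{-1/\rho}$.*

These results have a batch consequence. On i.i.d. data, freezing a forecaster at a uniformly random round gives a predictor with expected excess risk at most $\mathbb E[R_n]/n$. With $m$ labels and $\lceil m^{\rho/\nu}\rceil$ unlabeled examples, Theorem 4 therefore yields excess risk $\tilde O(m^{-1/\nu})$ for every distribution. For the zero-one loss, the proof of Theorem 5(a) shows that passive learners incur $\tilde\Omega(m^{-1/\rho})$, even if they know the feature distribution. Active learning thus improves the agnostic minimax exponent without any noise condition.

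## 7 Discussion and outlook

Against oblivious environments, a linear number of labels is needed for minimax regret only when that regret is of order $\sqrt n$, at least along a subsequence. The savings for larger classes come from predicting outside the class, with more confidence in the fine detail than any expert has. Probabilistic advice is essential, since nontrivial classes of $\{0,1\}$-valued experts have minimax regret of order either $\sqrt n$ or $n$ (Alon et al., 2021).

Three questions remain. The logarithmic factors at $\rho=3$ and in Theorem 4 are not determined. Theorems 4 and 5(b) show that the entropy exponent does not decide the label complexity under a hard budget, and we do not know which quantity does. Finally, our guarantees with leading constant one call a minimax forecaster as a subroutine, and an efficient substitute would be useful.

## A Proof of Lemma 1

**(a)** Define functions $W_t$ of the first $t$ features and signs by
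$$W_n=\sup_{a\in\mathcal A(x)}\langle\sigma,a\rangle,\qquad W_{t-1}=\sup_{x_t}\tfrac12(W_t^++W_t^-),$$
where $W_t^\pm$ is the value of $W_t$ at $\sigma_t=\pm1$. Then $W_0=\mathfrak R(\mathcal A)$. Changing one sign from $-1$ to $+1$ raises $W_n$ by an amount in $[0,2]$. Averages and suprema preserve this property, so $p_t=\frac12(W_t^+-W_t^-)$ lies in $[0,1]$. For either outcome,
$$W_t-\sigma_tp_t=\tfrac12(W_t^++W_t^-)\le W_{t-1}.$$
Summing over $t$ bounds the regret by $W_0$.

Conversely, fix a tree, draw $\sigma$ uniformly and set $x=\mathbf x(\sigma)$. Every forecaster has $\mathbb E[\sigma_tp_t]=0$, which gives the lower bound.

**(b)** Draw $Z_t\sim\mathrm{Ber}(q)$ independently. Let $\tilde\sigma_t=\sigma_t$ if $Z_t=1$, and let $\tilde\sigma_t$ be a fresh uniform sign otherwise. Run the forecaster from (a) on $\tilde\sigma$. For each $a\in\mathcal A(x)$,
$$q\,\mathbb E\langle\sigma,a-p\rangle=\mathbb E\langle\tilde\sigma,a-p\rangle\le\mathfrak R(\mathcal A).$$

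**(c)** With the same $Z_t$, run the exponentially weighted average forecaster with learning rate $\eta$, updating only when $Z_t=1$. Its regret over the collected rounds is at most $\ln N/\eta+\eta S_n/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Taking expectations gives
$$q\,\mathbb E\langle\sigma,a-p\rangle\le\ln N/\eta+\eta qn/8$$
for each rule $a$. Optimizing over $\eta$ proves the claim. $\square$

## B Proof of Lemma 4

We use the following testing bound. For $\mu\le1/2$, the Kullback–Leibler divergence between signs with means $\mu$ and $-\mu$ is $\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2$. Consider two environments that differ only in having independent signs with these two means on a given set of rounds. Suppose that $m'$ labels are collected from those rounds in expectation, averaged over the two environments. By the chain rule in the more favorable direction and Pinsker's inequality, the laws of the forecaster's observations satisfy
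$$\mathrm{TV}\le\mu\sqrt{2m'}. \tag{2}$$

**(a)** Always present a point at which $f-f'=\Delta$. Draw a uniform sign $\xi$, and then independent signs $\sigma_t$ with mean $\xi\mu$. Compare with $f$ if $\xi=1$, and with $f'$ otherwise. The comparator's expected inner product with $\sigma$ is $n\mu\Delta/2$. By (2), $\mathbb E[\sigma_tp_t]\le\frac\mu2\cdot\mu\sqrt{2m}$. Taking $\mu=\Delta/(2\sqrt{2m})$ gives expected regret at least $n\mu\Delta/4\ge\Delta^2n/(12\sqrt m)$.

**(b)** Let $d=\min\{\mathrm{fat}(\alpha),n\}$, which we may assume is positive. Use uniform signs, and split the rounds into $d$ consecutive blocks of length at least $n/(2d)$. Let $\Sigma_i$ be the sum of the signs in block $i$, and let $\xi_i$ be its sign, with ties broken arbitrarily. Throughout block $i$, present the node $\mathbf x_i(\xi)$ of a shattered tree. Then
$$\langle\sigma,f^\xi(x)\rangle\ge\sum_i\Big(\frac\alpha2|\Sigma_i|+\Sigma_i\theta_i(\xi)\Big).$$
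The terms $\Sigma_i\theta_i(\xi)$ and $\sigma_tp_t$ have mean zero. Khintchine's inequality gives $\mathbb E|\Sigma_i|\ge\sqrt{n/(4d)}$, and the claim follows.

**(c)** Split the rounds into $d$ consecutive blocks of length at most $\lceil n/d\rceil$, allowing empty blocks. Draw $\xi$ uniformly. Throughout block $i$, present $\mathbf x_i(\xi)$ with $\sigma_t=\xi_i$. Shattering gives $\mathbb E\langle\sigma,f^\xi(x)\rangle\ge n\alpha/2$.

Up to and including its first query in block $i$, the forecaster acts independently of $\xi_i$. These rounds therefore contribute zero to $\mathbb E\sum_t\sigma_t(p_t-\frac12)$. At most $n/d$ rounds of the block follow that query, and each contributes at most $1/2$. The expected number of queried blocks is at most $m$, so $\mathbb E\langle\sigma,p\rangle\le mn/(2d)$. $\square$

## C Proof of Theorem 1

The first lemma randomizes the update times of the standard optimal algorithm (Littlestone, 1988; Rakhlin et al., 2015). It is a version of the fractional covers of Alon et al. (2021) and Block et al. (2021).

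**Lemma 5.** *Let $d=\mathrm{fat}(\alpha)<\infty$, $r>\alpha/2$ and $s\in[n]$. There is a random $[0,1]$-valued rule $g$, supported on at most $(2n+1)^d$ rules, with the following property. For every $f$ and $x$, with probability at least $(s/(3n))^d$, there are at most $ds$ rounds in which $|g_t(x)-f(x_t)|>r$.*

*Proof.* For $U\subseteq\mathcal F$, let $\dim U$ be its sequential fat-shattering dimension at scale $\alpha$, with $\dim\emptyset=-1$. For nonempty $U$ and a point $z$, define two numbers in $[0,1]$:
$$\bar u=\sup\{u:\dim\{f\in U:f(z)\ge u\}=\dim U\},$$
$$\underline u=\inf\{u:\dim\{f\in U:f(z)\le u\}=\dim U\}.$$
We have $\bar u-\underline u\le\alpha$. Otherwise, two shattered trees of depth $\dim U$ could be joined under the root $z$ to form a deeper one. Let $\mathrm{mid}(U,z)=(\bar u+\underline u)/2$, and let $\mathrm{mid}(\emptyset,z)=0$. Since $r>\alpha/2$, both sets
$$U^\pm(z)=\{f\in U:\pm(f(z)-\mathrm{mid}(U,z))>r\}$$
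have smaller dimension than $U$.

Draw $d$ independent instructions. Each is "never" with probability $1/3$, and equals each pair $(t,e)\in[n]\times\{+,-\}$ with probability $1/(3n)$. The rule starts in stage 1 with $U=\mathcal F$, and outputs $\mathrm{mid}(U,x_t)$ in round $t$. If it is in stage $k\le d$ during round $t$, and instruction $k$ is $(t,e)$, it then replaces $U$ by $U^e(x_t)$ and enters stage $k+1$.

Fix $f$ and $x$, and suppose that $f\in U$ at the start of stage $k\le d$. Call a remaining round bad if $|\mathrm{mid}(U,x_t)-f(x_t)|>r$. If fewer than $s$ rounds are bad, require instruction $k$ to be "never". Otherwise, require it to name one of the first $s$ bad rounds, with the sign that keeps $f$ in $U$.

Either requirement has conditional probability at least $s/(3n)$, and limits the stage to $s$ errors. If stage $d+1$ is reached, then $f\in U$ and $\dim U=0$. Both sets $U^\pm(z)$ are then empty for every $z$, so there are no further errors. $\square$

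**Lemma 6.** *Suppose that $V_n/\sqrt n\to\infty$ and that $\mathrm{fat}(\alpha)<\infty$ for all $\alpha>0$. Fix $w\in(0,1/2]$. There are families $\mathcal B_n$ with values in $[0,1-w]^n$ and $\mathfrak R(\mathcal B_n)=o(V_n)$, such that for all $f$ and $x$ some $b\in\mathcal B_n(x)$ satisfies $0\le f(x)-b\le w$ coordinatewise.*

*Proof.* Constants in this proof may depend on $w$. Let $r_i=w/(8i^2)$ and $d_i=\mathrm{fat}(r_i)$. Draw independent rules $g^1,\dots,g^I$ from Lemma 5, using $\alpha=r=r_i$ and $s=s_i$ for the $i$th rule. The integers $I$ and $s_i$ are chosen below. Put
$$k_i=d_is_i,\qquad\kappa_i=d_i\ln(3n/s_i).$$
Given $f$ and $x$, call $g^i$ *accurate* in round $t$ if it is within $r_i$ of $f(x_t)$. Let $E_i$ be the event that it is inaccurate in at most $k_i$ rounds, so that $\mathbb P(E_i)\ge e^{-\kappa_i}$.

*Sparse corrections.* Let $e_i=2(r_1+\dots+r_i)\le w/2$. Define $\tilde g^1=g^1$ and, for $i\ge2$,
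$$\tilde g^i_t=\begin{cases}\tilde g^{i-1}_t&\text{if }|\tilde g^{i-1}_t-g^i_t|\le e_{i-1}+r_i,\\ g^i_t&\text{otherwise.}\end{cases}$$
If $g^i$ is accurate in round $t$, then $|\tilde g^i_t-f(x_t)|\le e_i$. Hence $\tilde g^i_t=\tilde g^{i-1}_t$ whenever both $g^{i-1}$ and $g^i$ are accurate.

Let $b^0=0$, $b^i=\mathrm{low}_w(\tilde g^i)$ and $u^i=b^i-b^{i-1}$. The rule $u^i$ is determined by $g^1,\dots,g^i$. On $E_1\cap\dots\cap E_i$ it satisfies $\|u^i\|_2^2\le K_i$, where $K_1=n$ and $K_i=k_{i-1}+k_i$ for $i\ge2$.

*The family.* Let $\bar u^i(f,x)=\mathbb E[u^i(x)\mid E_1\cap\dots\cap E_i]$. By independence,
$$\bar b:=\sum_i\bar u^i(f,x)=\mathbb E[b^I(x)\mid E_1\cap\dots\cap E_I].$$
Let $b(f,x)$ be the coordinatewise projection of $\bar b$ onto the nonempty intervals $[f(x_t)-w,f(x_t)]\cap[0,1-w]$. On $E_I$, Lemma 3 places all but $k_I$ coordinates of $b^I$ in these intervals. Distance to an interval is convex, so $\|b(f,x)-\bar b\|_1\le k_I$. Set $\mathcal B_n(x)=\{b(f,x):f\in\mathcal F\}$.

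*Its complexity.* Fix a tree and $\eta>0$, and let $x=\mathbf x(\xi)$. For each realization of the rules, $u^i_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Therefore
$$M(\xi)=\mathbb E_g\exp\big(\eta\langle\xi,u^i\rangle-\eta^2\|u^i\|_2^2/2\big)$$
satisfies $\mathbb E_\xi M\le1$. Restricting to $E_1\cap\dots\cap E_i$ and applying Jensen's inequality gives, for every $f$ and $\xi$,
$$\ln M(\xi)\ge\eta\langle\xi,\bar u^i(f,x)\rangle-\eta^2K_i/2-(\kappa_1+\dots+\kappa_i).$$
Take the supremum over $f$, use $\mathbb E\ln M\le0$, and optimize over $\eta$. Summing over $i$ yields
$$\mathfrak R(\mathcal B_n)\le k_I+\sum_{i=1}^I\sqrt{2K_i(\kappa_1+\dots+\kappa_i)}. \tag{3}$$

*Parameters.* If $V_n>n^{2/3}$, take $I=s_1=1$. Since $d_1$ is a constant, (3) is $O(\sqrt{n\ln n})=o(V_n)$.

Otherwise, let $v=V_n^2/n$, so that $3\le v\le n^{1/3}$ for large $n$. Take $s_i=\lceil n2^{-i}/v^2\rceil$, and let $I$ be the first index with $s_I=1$. Then $I=O(\ln n)$, and $s_i\le2n2^{-i}/v^2$ for $i\le I$.

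Lemma 4(b) gives $\min\{d_i,n\}\le16v/r_i^2$. For large $n$, the right side is below $n$ for all $i\le I$, so $d_i\le Cvi^4$. Consequently, for $2\le i\le I$,
$$K_i\le Cni^42^{-i}/v,\qquad\kappa_1+\dots+\kappa_i\le Cvi^6\ln v.$$
Moreover, $\kappa_1\le C\ln v$ because $d_1$ is a constant, and $k_I\le Cn^{1/3}\ln^4n$. Thus (3) is $O(\sqrt{n\ln v})$. This is $o(V_n)$, since $V_n=\sqrt{nv}$ and $v\to\infty$. $\square$

*Proof of Theorem 1.* Statement 3 implies statement 2, and statement 2 implies statement 1 by Lemma 4(a). Now assume statement 1.

Suppose first that $\mathrm{fat}(\alpha)$ is finite for every $\alpha>0$. Fix $w$ and use the decomposition (1) with $b$ from Lemma 6. Apply Lemma 1(b) with $q=w$ to the first family, and Lemma 1(a) to the second. Lemma 2 gives
$$V(n,2wn)\le\frac{\mathfrak R(\mathcal B_n)}w+V_n+\mathfrak R(\mathcal B_n)=(1+o(1))V_n.$$
Letting $w$ tend to zero sufficiently slowly proves statement 3.

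Otherwise, $\alpha_0=\sup\{\alpha:\mathrm{fat}(\alpha)=\infty\}$ is positive. Shattered trees of depth $n$ show that $V_n\ge\alpha_0n/2$. Fix $r>\alpha_0/2$, and apply Lemma 5 with $s=1$ and some $\alpha\in(\alpha_0,2r)$. Each $f(x)$ is then within $\ell_1$-distance $rn+d$ of one of at most $(2n+1)^d$ rules. Lemma 1(c) with $q=n^{-1/2}$ gives $V(n,\sqrt n)\le rn+o(n)$. Since $r>\alpha_0/2$ was arbitrary, statement 3 follows. $\square$

## D Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We may assume that the integral is finite. Let $k\ge0$ be the smallest integer with $2^{-k}\le\max\{32\varepsilon,m/(2n)\}$. Then
$$2^{-j}>\max\{16\varepsilon,\,m/(4n)\}\qquad\text{for }1\le j\le k. \tag{4}$$

Fix minimal $2^{-j-3}$-covers for $0\le j\le k$, and write $H_j=H(2^{-j-3})$. Given $f$ and $x$, choose an approximation $g^j$ from the $j$th cover. Define
$$b^j=\mathrm{low}_{2^{-j}}(g^j(x)),\qquad a^j=2^j(b^j-b^{j-1}),\qquad a^*=2^k(f(x)-b^k).$$
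Here $b^0=0$, so no cover is needed if $k=0$. Since $\|g^j(x)-g^{j-1}(x)\|_\infty\le2^{-j-1}$, Lemma 3 gives
$$f(x)=\sum_{j=1}^k2^{-j}a^j+2^{-k}a^*,\qquad a^j,a^*\in[0,1]^n. \tag{5}$$
The weights in (5) sum to one.

Let $\mathcal A_j$ consist of the rules obtained from the formula for $a^j$ over all pairs $(g^{j-1},g^j)$, clipped to $[0,1]$. Then $\ln|\mathcal A_j|\le2H_j$. Let $\mathcal A_*(x)$ consist of the remainders $a^*$ over all $f$. By subadditivity and Lemma 1(c),
$$2^{-k}\mathfrak R(\mathcal A_*)\le V_n+\sum_{j=1}^k2^{-j}\sqrt{nH_j}. \tag{6}$$

Put $Q=\sum_{j=1}^k2^{-j}H_j^{1/3}$. A level with $H_j=0$ has a single rule and needs no labels. For the other levels, use Lemma 1(c) with
$$q_j=\frac{mH_j^{1/3}}{4nQ}\le\frac{2^jm}{4n}\le1,$$
where the last step is (4). In Lemma 2, these levels contribute at most $m/4$ labels, and regret at most
$$\sum_j2^{-j}\sqrt{nH_j/q_j}=2nQ^{3/2}/\sqrt m.$$
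Since $q_j\le1$, the same quantity bounds the sum in (6).

If $2^{-k}\le m/(2n)$, compete with $\mathcal A_*$ using all labels. This contributes at most $m/2$ labels and the regret in (6). Otherwise $2^{-k}\le32\varepsilon$, and predicting $1/2$ without labels contributes regret at most $16\varepsilon n$. In both cases,
$$V(n,m)\le V_n+16\varepsilon n+4nQ^{3/2}/\sqrt m.$$
Finally, monotonicity of $H$ gives $2^{-j}H_j^{1/3}\le16\int_{2^{-j-4}}^{2^{-j-3}}H^{1/3}$. By (4), $Q\le16\int_\varepsilon^1H^{1/3}$. $\square$

*Proof of Theorem 3.* The expansion (5) holds for any $k$, and gives
$$V_n\le2^{-k}n+\sum_{j\le k}2^{-j}\sqrt{nH_j}.$$
With $2^k\asymp n^{1/\rho}$, this is $O(n^{1-1/\rho})$. Lemma 4(b) with $\alpha=cn^{-1/\rho}$ gives the matching lower bound.

For the upper bound on $V(n,m)$, take $\varepsilon=m^{-1/\nu}$ in Theorem 2. The integral is $O(1)$ for $\rho<3$, $O(\ln(2m))$ for $\rho=3$, and $O(\varepsilon^{1-\rho/3})$ for $\rho>3$. In the last case, $m^{-1/2}\varepsilon^{(3-\rho)/2}=\varepsilon$.

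For the lower bound, we have $V(n,m)\ge V_n$, and Lemma 4(a) gives $V(n,m)\ge cn/\sqrt m$. Next, with $c$ as in the definition of the exponent, take $d=\lceil(2m/c)^{\rho/(\rho-1)}\rceil$ and $\alpha=cd^{-1/\rho}$. Then $m/d\le\alpha/2$, so Lemma 4(c) gives $V(n,m)\ge n\alpha/4$. This is of order $nm^{-1/(\rho-1)}$. $\square$

## E Proof of Theorem 4

We use three standard properties of a Hölder ball.

- **(H1)** For each $j\ge0$, there is a partition into at most $d_j=\lceil C2^{j\rho}\rceil$ dyadic cubes, with $C\ge1$, and these partitions are nested. Each cube has a list of at most $2^{C(j+1)}$ functions with values in $[0,1]$ that approximates every $f\in\mathcal F$ on that cube within $2^{-j-3}$. Cubes of side about $2^{-j/\beta}$ and clipped Taylor polynomials with rounded coefficients suffice.
- **(H2)** For each $d\ge1$, there are $d$ points on which $\mathcal F$ realizes every pattern in $\{0,\alpha\}^d$ and every pattern in $\{(1\pm\alpha)/2\}^d$, where $\alpha=cd^{-1/\rho}$ and $c\le1/2$. This follows by adding disjoint smooth bumps to a constant function.
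- **(H3)** The metric entropy in the supremum norm is $O(\alpha^{-\rho})$ (Kolmogorov and Tikhomirov, 1959).

Properties (H2) and (H3) show that the ball has exponent $\rho$.

We also use four concentration bounds, each valid with probability at least $1-e^{-\Lambda}$.

- **(C1)** A sum of independent Bernoulli variables with total mean $a$ is at most $2a+\Lambda$.
- **(C2)** If fixed numbers $z_i\in[0,b]$ are selected independently with probability $\phi$, the selected ones sum to at least $\frac\phi2\sum_iz_i-b\Lambda$.
- **(C3)** Martingale differences bounded by $b$, with conditional variances summing to at most $s^2$, have sum at most $s\sqrt{2\Lambda}+b\Lambda$ (Freedman, 1975).
- **(C4)** If $Z_t\sim\mathrm{Ber}(q)$ are independent, $z_t\in[-1,1]$ is predictable and $0<\eta\le1/2$, then
$$\sum_t\ln(1+\eta Z_tz_t)\ge q\eta\sum_tz_t-2q\eta^2\sum_tz_t^2-\Lambda.$$

The first two are Chernoff bounds. For (C4), the inequality $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$ shows that $\prod_t(1+\eta Z_tz_t)^{-1}e^{q\eta z_t-2q\eta^2z_t^2}$ is a supermartingale. Markov's inequality then gives the claim.

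### E.1 Local corrections

Consider the following auxiliary problem, with all inputs fixed in advance. Round $t$ reveals one of $d$ cells and $N$ candidate corrections $u_{1,t},\dots,u_{N,t}\in[-1,1]$. A procedure outputs $v_t$, and may then pay one label to see a coefficient $r_t\in[-1,1]$. A *cellwise correction* $u^*$ follows one fixed candidate in each cell.

**Lemma 7.** *Suppose that $0<\varepsilon\le\gamma\le B\le1$, $\gamma d\ge B$, $\Lambda\ge\ln(3nN)$ and $n\ge24\Lambda d\gamma^2/\varepsilon^2$. There is a procedure with*
$$v_t\in B\cdot\operatorname{conv}\{0,u_{1,t},\dots,u_{N,t}\}$$
*that has the following guarantee. For any fixed cellwise $u^*$, with probability at least $1-Cn^2e^{-\Lambda}$, it collects at most $C\Lambda^3d\gamma^3/(B\varepsilon^2)$ labels, and*
$$\langle r,v\rangle\ge\gamma\langle r,u^*\rangle-C\Lambda^2\varepsilon n,\qquad\|v\|_2^2\le C\Lambda^2\gamma Bn.$$

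The procedure uses the Prod update (Cesa-Bianchi et al., 2007) with most of the initial weight on a default, as in Sani et al. (2014). It examines a few cells closely and many cells briefly, in the manner of Levin (1987).

*Proof.* Cut the successive visits to each cell into blocks of $T=\lceil n/d\rceil\le2n/d$ rounds, the last of which may be shorter. There are at most $2d$ blocks. For a block $A$, let $G_A=\sum_{t\in A}r_tu^*_t\le T$. Define
$$\mu_l=\frac{2^l\varepsilon}\gamma,\qquad\phi_l=\min\Big\{1,\frac{4^{l+1}\gamma}B\Big\},\qquad q_l=\frac{24\Lambda}{\mu_l^2T},\qquad\eta_l=\frac{\mu_l}4.$$
Let $L\ge0$ be the first index with $\phi_L=1$ or $\mu_{L+1}\ge1$. Then $L\le C\ln n$. The hypotheses give, for $l\le L$,
$$\mu_l\le1,\qquad q_l\le1,\qquad\phi_ld\ge4^l. \tag{7}$$
For the last inequality, note that $\phi_ld\ge4^{l+1}$ whenever $\phi_l<1$, and that $\phi_l$ is nondecreasing.

Set $B_l=2\gamma/\phi_l$ if $\phi_l<1$, and $B_l=\gamma$ otherwise. Then $\sum_{l\le L}B_l\le B$. This is immediate if $\phi_0=1$. Otherwise $\gamma<B/4$, and the sum is at most $2B/3+\gamma$.

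*The procedure.* Run independent copies $l=0,\dots,L$, and output $v_t=\sum_lB_l\bar u^l_t$, where $\bar u^l_t$ is the output of copy $l$. Copy $l$ selects each block with probability $\phi_l$ when the block starts. In an unselected block, it outputs zero and collects nothing. In a selected block:

- It starts with weight 1 on the zero correction and weight $e^{-2\Lambda}$ on each candidate.
- It outputs the weighted average of these corrections.
- With probability $q_l$, it collects the label and multiplies the weight of each candidate $i$ by $1+\eta_lr_tu_{i,t}$.

*One copy.* We drop the index $l$ from $\mu,\phi,q,\eta$ and $\bar u$, and let $Z_t$ denote this copy's queries. In a selected block, the total weight starts below $1+1/n$ and is multiplied by $1+\eta Z_tr_t\bar u_t$ in round $t$. Its final value is at least 1, and at least the final weight of $u^*$. By (C4),
$$\eta\sum_{t\in A}Z_tr_t\bar u_t\ge\big(q\eta G_A-2q\eta^2T-3\Lambda\big)_+-\frac1n=q\eta\,(G_A-\mu T)_+-\frac1n.$$

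By (C1) and (7), the number $M$ of selected blocks is at most $5\Lambda\phi d$. Conditionally on the selection, apply (C3) to the differences $(Z_t/q-1)r_t\bar u_t$. They are bounded by $1/q$, and their conditional variances sum to at most $MT/q$. Using $\Lambda/q\le\mu^2T$ and $1/(q\eta)\le\mu T$, we obtain
$$\langle r,\bar u\rangle\ge\sum_{A\text{ selected}}(G_A-\mu T)_+-C\mu T\sqrt{\Lambda\phi d}. \tag{8}$$

If $\phi<1$, apply (C2) to the numbers $(G_A-\mu T)_+-(G_A-2\mu T)_+\in[0,\mu T]$. The resulting errors are controlled by (7), which gives
$$B_l\,\mu T\le B_l\,\mu T\sqrt{\phi d}\le\frac{4\gamma\mu n}{\sqrt{\phi d}}\le4\varepsilon n.$$
Hence
$$B_l\langle r,\bar u^l\rangle\ge\gamma\sum_A\big[(G_A-\mu_lT)_+-(G_A-\mu_{l+1}T)_+\big]-C\Lambda\varepsilon n. \tag{9}$$
If $\phi=1$, all blocks are selected, and (8) gives (9) without the subtracted positive part. If $\mu_{l+1}\ge1$, that part is zero anyway.

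*All copies.* Summing (9) over $l\le L$, the brackets telescope. Since $\gamma\mu_0T\cdot2d\le4\varepsilon n$,
$$\langle r,v\rangle\ge\gamma\sum_A(G_A-\mu_0T)_+-C\Lambda^2\varepsilon n\ge\gamma\langle r,u^*\rangle-C\Lambda^2\varepsilon n.$$
Writing $M_l$ for the number of blocks selected by copy $l$, we also have
$$\|v\|_2^2\le B\|v\|_1\le B\sum_lB_lM_lT\le C\Lambda^2\gamma Bn.$$
By (C1), the number of labels collected by copy $l$ is at most
$$2q_lTM_l+\Lambda\le C\Lambda^2\phi_ld/\mu_l^2\le C\Lambda^2d\gamma^3/(B\varepsilon^2).$$
Summing over $l$ and taking a union bound over all blocks and copies completes the proof. $\square$

### E.2 Upper bounds

For sufficiently large constants $C_0$ and $C_1$, let
$$\Lambda=C_0\ln(2n/\delta),\qquad\varepsilon=\max\big\{(C_1\Lambda/n)^{1/\rho},\,(C_1\Lambda^4/m)^{1/\nu}\big\}.$$
Since $\nu\ge2$, it suffices to prove $R_n\le C\Lambda^4\varepsilon n$. This is trivial if $\varepsilon>1/4$, so assume otherwise and put $k=\lfloor\log_2(1/\varepsilon)\rfloor$.

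Fix an expert $f$ whose loss is within $\varepsilon n$ of the infimum, and let $g^j$ be its cellwise approximations from (H1). We identify functions with their vectors of values on $x$.

The forecasters below consist of stages that all run in every round. Each stage uses independent randomness and only the labels that it requested itself. Conditionally on the earlier stages, its inputs are therefore fixed, as Lemma 7 requires.

Stage $j$ applies Lemma 7 with $d=d_j$ and $\gamma\asymp2^{-j}$. Its candidates are indexed by pairs from the lists of the current cube and its parent. Their number is polynomial in $n$, which gives the running time and the condition on $\Lambda$. The condition on $n$ holds because $d_j\gamma^2/\varepsilon^2\le C\varepsilon^{-\rho}$ for $j\le k$. Also, $\gamma d_j\ge1\ge B$.

**Zero-one loss.** Start with $h^0=0$. For $j=1,\dots,k$, apply Lemma 7 with
$$r=\sigma,\qquad B=1,\qquad\gamma=\gamma_j=1/(2^j-1).$$
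The candidates are $a-h^{j-1}$, where $a$ ranges over the clipped digits formed from such pairs as in Appendix D. Let $v^j$ be the output, and set $h^j=h^{j-1}+v^j$. In each round, $h^j$ is a convex combination of $h^{j-1}$ and digits, so it lies in $[0,1]$. We predict $p=h^k$.

The true digit $a^j$ of $f$ gives a cellwise correction. With high probability, therefore,
$$\langle\sigma,h^j\rangle\ge(1-\gamma_j)\langle\sigma,h^{j-1}\rangle+\gamma_j\langle\sigma,a^j\rangle-C\Lambda^2\varepsilon n.$$
Multiply by $1-2^{-j}$, and note that $(1-2^{-j})(1-\gamma_j)=1-2^{-(j-1)}$. Induction gives
$$(1-2^{-k})\langle\sigma,h^k\rangle\ge\sum_{j=1}^k2^{-j}\langle\sigma,a^j\rangle-C\Lambda^3\varepsilon n.$$
By (5) and $2^{-k}\le2\varepsilon$, the regret is at most $C\Lambda^3\varepsilon n$. The number of labels is at most
$$C\Lambda^3\varepsilon^{-2}\sum_{j\le k}2^{j(\rho-3)}\le C\Lambda^4\varepsilon^{-\nu}\le m.$$

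**Square loss.** Let $j_0=\lceil\frac12\log_2(1/\varepsilon)\rceil\le k$. The first stage keeps weights on the list of each cube at level $j_0$, initially uniform with sum one. It outputs the weighted mean $h_t$ in the current cube. Put $r_t=y_t-h_t$. With probability $q=d_{j_0}/(\varepsilon n)\le1$, it collects the label and multiplies the weight of each listed function $g$ by $1+r_t(g(x_t)-h_t)/8$.

The total weight in each cube remains one. Hence
$$\sum_t\ln\big(1+Z_tr_t(g^{j_0}_t-h_t)/8\big)\le d_{j_0}\Lambda.$$
Combining this with (C4) and $\|f-g^{j_0}\|_2^2\le\varepsilon n$ gives
$$2\langle r,g^{j_0}-h\rangle\le\tfrac12\|g^{j_0}-h\|_2^2+32\Lambda\varepsilon n\le\|f-h\|_2^2+C\Lambda\varepsilon n. \tag{10}$$
By (C1), this stage collects at most $C\Lambda\varepsilon^{-1-\rho/2}$ labels.

For $j_0<j\le k$, apply Lemma 7 with these coefficients $r_t$, with $\gamma=2^{-j}$ and with $B=2^j\varepsilon$. The choice of $j_0$ and $k$ ensures that $\varepsilon\le\gamma\le B\le1$. The candidates are the possible values of $2^j(g^j-g^{j-1})$, clipped to $[-1,1]$. The true one is unaffected by the clipping.

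Let $v$ be the sum of the outputs of these stages. Lemma 7 and the triangle inequality give
$$\langle r,v\rangle\ge\langle r,g^k-g^{j_0}\rangle-C\Lambda^3\varepsilon n,\qquad\|v\|_2^2\le C\Lambda^4\varepsilon n. \tag{11}$$
We predict $h+v$ clipped to $[0,1]$. Clipping cannot increase the loss, so
$$\|p-y\|_2^2-\|f-y\|_2^2\le2\langle r,f-h-v\rangle-\|f-h\|_2^2+\|v\|_2^2.$$
By (10), (11) and $\|f-g^k\|_\infty\le\varepsilon$, the right side is at most $C\Lambda^4\varepsilon n$. The total number of labels is at most
$$C\Lambda\varepsilon^{-1-\rho/2}+C\Lambda^3\varepsilon^{-3}\sum_{j_0<j\le k}2^{j(\rho-4)}\le C\Lambda^4\varepsilon^{-\nu}\le m.$$

For both losses, the total failure probability is at most $Cn^3e^{-\Lambda}\le\delta$. To enforce the hard budget, refuse every request after the $m$th. This changes nothing on the event just analyzed.

### E.3 Lower bounds

For the zero-one loss, the lower bound is Theorem 3. For the square loss, take $d$ points and $\alpha$ from (H2), and draw $\xi\in\{\pm1\}^d$ uniformly. Present the points in consecutive blocks of lengths $T_i\le\lceil n/d\rceil$. Compare with an expert that takes the value $(1+\xi_i\alpha)/2$ at point $i$.

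First let $\sigma_t=\xi_i$ throughout block $i$. The expert's loss per round is at most $(1-\alpha)/4$. Up to and including its first query in a block, the forecaster has expected loss at least $1/4$ per round. As in Lemma 4(c), the expected regret is at least
$$\tfrac14\big(n\alpha-m(\lceil n/d\rceil-1)\big).$$
Taking $d=n$ gives $cn^{1-1/\rho}$. Taking $d$ as in the proof of Theorem 3 gives $cnm^{-1/(\rho-1)}$.

Next, let the signs in block $i$ be independent with mean $\xi_i\alpha$, and take $d=\lceil(32m)^{\rho/(\rho+2)}\rceil$. If $d>n$, then $nm^{-2/(\rho+2)}$ is already dominated by $n^{1-1/\rho}$, so assume that $d\le n$.

The expert now equals the conditional mean of the outcome. The expected regret in a round of block $i$ is therefore at least $\frac{\alpha^2}4\mathbb P(\xi_i(p_t-\frac12)\le0)$. Let $m_i$ be the expected number of labels collected in that block. By (2) and the Cauchy–Schwarz inequality, the total expected regret is at least
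$$\frac{\alpha^2}8\sum_iT_i\big(1-\alpha\sqrt{2m_i}\big)\ge\frac{\alpha^2n}8\Big(1-2\alpha\sqrt{2m/d}\Big)\ge\frac{\alpha^2n}{16}.$$
This is of order $nm^{-2/(\rho+2)}$. Together, the three bounds prove the claim. $\square$

## F Proof of Theorem 5

**(a)** Take $m$ points and $\alpha=cm^{-1/\rho}$ from (H2). Let $k=\lceil\log_2(8/\alpha)\rceil$ and $\mu=1/(4k)$. Independently declare each point positive with probability $1/4$. Draw the features independently and uniformly from the points. Given the features, draw independent signs with mean $\mu$ at positive points and $-\mu$ elsewhere. An expert that equals $\alpha$ at the positive points and 0 at the others has expected inner product $n\alpha\mu/4$ with $\sigma$.

If at most $k$ labels have been collected at a point, the posterior odds that it is positive are at most
$$\frac13\Big(\frac{1+\mu}{1-\mu}\Big)^k\le\frac{e^{4\mu k}}3<1.$$
The next sign at that point then has negative conditional mean. Since $p_t\in[0,1]$,
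$$\mathbb E[\sigma_tp_t]\le\mu\,\mathbb P(\text{more than }k\text{ labels were collected at }x_t\text{ before round }t).$$

Because $Z_t$ is chosen without seeing $x_t$, the count at any fixed point is stochastically dominated by $\mathrm{Bin}(m,1/m)$ under the hard budget. Under independent coin flips, it is dominated by $\mathrm{Bin}(n,1/n)$. Either variable exceeds $k$ with probability at most $1/(k+1)!\le2^{-k}\le\alpha/8$. As $x_t$ is independent of the past, the expected regret is at least $n\mu\alpha/8=n\alpha/(32k)$.

**(b)** Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_2^{d_j}$ for $j\ge1$, where $d_j=\lceil2^{j\rho}\rceil$. For $u\in\mathbb F_2^{d_j}$, define
$$f_{j,u}(z)=\tfrac12+2^{-j-1}(-1)^{\langle u,z\rangle}$$
on the $j$th space, and let $f_{j,u}=1/2$ elsewhere. The constant $1/2$ and the experts with $2^{-j-1}>\alpha$ form an $\alpha$-cover of entropy $O(\alpha^{-\rho})$. The basis vectors show that $\mathrm{fat}(2^{-j})\ge d_j$. The class therefore has exponent $\rho$.

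Take the smallest $j$ with $d_j\ge m+j+1$, so that $2^{-j}\ge cm^{-1/\rho}$. Draw $u$ and the features independently and uniformly from the $j$th space, and set $\sigma_t=(-1)^{\langle u,x_t\rangle}$. Given the forecaster's observations, $\sigma_t$ is uniform unless $x_t$ lies in the span of the queried features. The latter has probability at most $2^{m-d_j}\le2^{-j-1}$. Hence $\mathbb E[\sigma_t(p_t-\frac12)]\le2^{-j-2}$, whereas $\sigma_t(f_{j,u}(x_t)-\frac12)=2^{-j-1}$. The expected regret is at least $n2^{-j-2}$.

**(c)** Take an $\alpha$-shattered tree of depth $d=2m$, with $\alpha=cd^{-1/\rho}$, and draw $\xi$ uniformly. In phase $i\le d$, present $\mathbf x_i(\xi)$ with sign $\xi_i$ until the forecaster makes a query, and then start phase $i+1$. After $d$ queries, use fresh uniform signs at a fixed point. These last rounds contribute zero expected regret against $f^\xi$.

In phase $i$, shattering gives
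$$\sigma_t\big(f^\xi(x_t)-p_t\big)\ge\alpha/2+\xi_i\big(\theta_i(\xi)-p_t\big).$$
Given $\xi_1,\dots,\xi_{i-1}$ and the forecaster's observations at the time of its prediction, $\xi_i$ is still uniform. The last term thus has mean zero. By Markov's inequality, round $t$ belongs to one of the $d$ phases with probability at least $1-m/d=1/2$. The expected regret is therefore at least $n\alpha/4$. $\square$
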